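# Differentiability of convex set-valued maps and of their slopes: the role of the dimension of the image space

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the almost everywhere differentiability theorems of convex analysis extend to the coderivative, subdifferential and slope used by Ha in set optimization. Let $F$ be a bounded cone-convex map with nonempty compact values from an open convex subset of $\mathbb R^n$ into a Banach space $Y$, ordered by a closed convex pointed cone with interior points. If $\dim Y\le3$, then over almost every $x$ all coderivatives of $F$ are at most single-valued. For $Y=\mathbb R^m$, $m\ge4$, this can fail at every $x$. The slope of $F$ is Hölder continuous at almost every point, but it can be nowhere differentiable already for a convex map from a square into $\mathbb R^2$. If $\dim Y=2$, the convex hull of the subdifferential is Hölder continuous in the mean with exponent $3/4$, whereas a classical hypoelliptic argument gives $2/3$ for arbitrary $Y$. For $n\ge2$, these exponents are best possible for $Y=\mathbb R^2$ and $Y=\mathbb R^3$, respectively.

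**Keywords** Set-valued map · slope · coderivative · set optimization · Alexandrov theorem · Morse–Sard theorem

## 1 Introduction

In Kuroiwa's approach to set optimization [11], the values of an objective map $F$ are compared as whole sets. For this approach Ha [8] introduced a slope $|\nabla F|$, which extends the strong slope of De Giorgi, Marino and Tosques [5]. For convex $F$, she also introduced a subdifferential $\partial F(x)$, which collects coderivatives taken at all points of $F(x)$. She showed that many properties of the strong slope carry over.

The slope of a convex function on $\mathbb R^n$ has two further basic properties. At almost every point it is the norm of a gradient. This gradient is itself almost everywhere differentiable, by Alexandrov's theorem [1], and locally of bounded variation. We ask what remains of these facts in the set approach. Each linear scalarization of a convex map is a convex function, but the set approach needs all scalarizations at the same $x$, and their exceptional sets may move with the multiplier.

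The answer depends on $\dim Y$. For maps satisfying assumption (A) below, Theorems 1 and 3 give the following picture.

| $\dim Y$ | Set where $F$ is not differentiable | Mean Hölder exponent of $\operatorname{co}\partial F$ |
|---|---|---|
| $1$ | dimension at most $n-1$ (classical) | $1$ (classical) |
| $2$ | dimension at most $n-\frac12$, and this is attained | $3/4$ |
| $3$ | measure zero, but may have dimension $n$ | $2/3$ |
| $\ge4$ | may be the whole domain | $2/3$ |

The exponents $3/4$ and $2/3$ cannot be increased when $n\ge2$. Theorem 2 shows that the slope is Hölder continuous at almost every point, and that it can be nowhere differentiable when $n,\dim Y\ge2$. We do not determine the best Hölder exponent of the slope itself. All our examples have convex graph and take values in $\mathbb R^m$ with the maximum norm and the componentwise order.

The nearest earlier results known to us concern single-valued convex operators [3], directional derivatives of set-valued maps [7], and steepest descent directions for finitely many smooth objectives [13]. We borrow several ideas. Our approximation of $F$ adapts Dudley's approximation of convex bodies [6]. Our examples use maps on Cantor sets that are flat to second order, an idea of Whitney [14], in the form supplied by Balka and Keleti [2]. The case $\dim Y=3$ rests on the Morse–Sard theorem for differences of convex functions [12]. The estimate with exponent $2/3$ is the familiar gain of regularity for kinetic equations [4, 9]. What is new about this exponent here is that it improves for $\dim Y=2$ and is already optimal for $\dim Y=3$.

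Section 2 fixes the notation, and Section 3 relates convex maps to families of convex functions. Sections 4, 5 and 6 treat, in turn, the differentiability of $F$, the slope and the subdifferential.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$ and $e_1,\dots,e_n$ for the standard basis. The letter $Q$ stands for a closed ball in the domain under consideration, and $C$ for constants that may change from line to line. For a family $\mathcal F$ of bounded functions, $\mathcal N(\mathcal F,r)$ is the least number of balls of radius $r$ in the supremum norm that cover it. Its upper box dimension is $\limsup_{r\to0}\log\mathcal N(\mathcal F,r)/\log(1/r)$.

Let $Y\neq\{0\}$ be a Banach space, and $K\subset Y$ a closed convex pointed cone with nonempty interior and dual cone $K^*$. Our standing assumption is the following.

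**(A)** The set $\Omega\subset\mathbb R^n$ is open and convex. The map $F:\Omega\rightrightarrows Y$ has nonempty compact values, $F(\Omega)$ is bounded, and $F$ is $K$-convex, that is, $\{(x,y):y\in F(x)+K\}$ is convex.

We call $F$ *convex* if its graph is convex. By the *standard setting* we mean that $\Omega=(0,1)^n$, $Y=\mathbb R^m$ with the maximum norm, and $K=\mathbb R^m_+$.

Let $\Delta(y)=d(y,-K)-d(y,Y\setminus(-K))$ be the Hiriart-Urruty signed distance. Following [7, 8], put
$$h(A,B)=\sup_{b\in B}\inf_{a\in A}\Delta(a-b),\qquad H(x,u)=h(F(u),F(x)).$$
By [8, Proposition 10], the slope $|\nabla F|(x)$ is the strong slope of $H(x,\cdot)$ at $x$:
$$|\nabla F|(x)=\limsup_{u\to x}\frac{\max\{-H(x,u),0\}}{|u-x|}.$$

The function $\Delta$ is the support function of the weak* compact convex set $\Lambda=\partial\Delta(0)\subset K^*\setminus\{0\}$, which contains all unit vectors of $K^*$. In the standard setting, $\Delta(y)=\max_iy_i$ and $\Lambda$ is the unit simplex. Set
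$$\sigma_\lambda(x)=\min_{y\in F(x)}\langle\lambda,y\rangle\qquad(\lambda\in K^*).$$
The functions $\sigma_\lambda$, $\lambda\in\Lambda$, are convex and uniformly bounded. Our positive results are local, so in proving them we shrink $\Omega$ and assume that it is bounded and that these functions have a common Lipschitz constant $L$. Since the values of $F$ are compact, $\sigma_\lambda(x)$ is jointly continuous on $\Lambda\times\Omega$.

For $y\in F(x)$, the coderivative $D^*F(x,y)(\lambda)$ consists of the $x^*$ such that $\langle x^*,u-x\rangle\le\langle\lambda,y'-y\rangle$ whenever $y'\in F(u)$. It equals $\partial\sigma_\lambda(x)$ if $y$ minimizes $\lambda$ on $F(x)$, and it is empty otherwise. The subdifferential of [8] is the union of the sets $D^*F(x,y_x)(\lambda)$, where $y\in F(x)$, the point $y_x$ minimizes $\Delta(\cdot-y)$ on $F(x)$, and $\lambda\in\partial\Delta(y_x-y)$. Every such $\lambda$ lies in $\Lambda$. Conversely, each $\lambda\in\Lambda$ occurs, with $y_x=y$ a minimizer of $\lambda$ on $F(x)$. Thus
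$$\partial F(x)=\bigcup_{\lambda\in\Lambda}\partial\sigma_\lambda(x).$$
The support function of its convex hull is
$$p(x,v)=\max_{\lambda\in\Lambda}\sigma_\lambda'(x;v).$$

**Proposition 1** *Under (A), the following hold.*

*(i)* $H(x,u)=\max_{\lambda\in\Lambda}[\sigma_\lambda(u)-\sigma_\lambda(x)]$.

*(ii)* $p(x,v)=\lim_{t\downarrow0}H(x,x+tv)/t$ *and* $|\nabla F|(x)=\max_{v\in\mathbb B}(-p(x,v))=d(0,\operatorname{co}\partial F(x))$.

*(iii) If $t>0$ and $x,x+tv\in\Omega$, then*
$$p(x,v)\le H(x,x+tv)/t\le p(x+tv,v).\tag{1}$$
*Consequently, for $v\in\mathbb B$ and small $t>0$,*
$$\int_Q|p(x,v)-H(x,x+tv)/t|\,dx\le Ct.\tag{2}$$

*Proof* The set $F(u)+K$ is convex, so the minimax theorem gives
$$\inf_{a\in F(u)}\Delta(a-b)=\max_{\lambda\in\Lambda}[\sigma_\lambda(u)-\langle\lambda,b\rangle].$$
Taking the supremum over $b\in F(x)$ proves (i). At $u=x$ every $\lambda$ is active in (i). Hence (ii) follows from the formula for the subdifferential of a maximum [10, Section 4.2] and the usual formula for the slope of a convex function.

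Inequality (1) holds for each $\sigma_\lambda$ and passes to the maximum. It bounds the left side of (2) by $\int_Q[p(x+tv,v)-p(x,v)]\,dx$. This is $O(t)$, because $|p|\le L$ and the symmetric difference of $Q$ and $Q+tv$ has measure $O(t)$. □

The proof of (iii) also applies when $\{\sigma_\lambda\}$ is replaced by a finite family of convex $L$-Lipschitz functions, with the same constant $C$.

## 3 Convex set-valued maps and families of convex functions

The two results of this section are approximate converses. A map into an $m$-dimensional space is described to accuracy $r$ by $O(r^{-(m-1)/2})$ convex functions. Conversely, every family of upper box dimension less than $(m-1)/2$ comes from such a map.

**Proposition 2** *Assume (A), with the conventions of Section 2, and let $\dim Y=m<\infty$. For every $\eta\in(0,1)$ there are convex $L$-Lipschitz functions $f_1,\dots,f_N$ on $\Omega$, with $N\le C\eta^{1-m}$, such that for all $x,u,u'\in\Omega$ and $\lambda\in\Lambda$,*
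$$\max_k[f_k(u)+f_k(u')-2f_k(x)]\ge\sigma_\lambda(u)+\sigma_\lambda(u')-2\sigma_\lambda(x)-C\eta^2,\tag{3}$$
$$0\le H(x,u)-\max_k[f_k(u)-f_k(x)]\le C\eta^2.\tag{4}$$

*Proof* Identify $Y$ and $Y^*$ with Euclidean $\mathbb R^m$, and set
$$G_a(x)=\max_{\mu\in\Lambda}\Big[\sigma_\mu(x)-\langle\mu,a\rangle-\tfrac12|\mu|^2\Big]\qquad(a\in\mathbb R^m).$$
In $x$, this function is convex and $L$-Lipschitz, and $G_a(u)-G_a(x)\le H(x,u)$. In $a$, it has a $1$-Lipschitz gradient, since $\frac12|\mu|^2-\sigma_\mu(x)$ is $1$-strongly convex in $\mu$.

Let $\Gamma$ be the boundary of a cube containing $F(\Omega)-\Lambda$. Divide its faces into cubical cells of diameter at most $\eta$. Take as $f_k$ the functions $G_a$ with $a$ a vertex of a cell; there are $O(\eta^{1-m})$ of them.

Since $\sigma_\lambda$ is positively homogeneous in $\lambda$, it suffices to prove (3) at the endpoints of the segment $\Lambda\cap\mathbb R_+\lambda$. We may therefore assume that $\Lambda$ has a nonzero outer normal $\nu$ at $\lambda$. Let $y$ minimize $\lambda$ on $F(x)$, and choose $\tau\ge0$ so that $a=y-\lambda-\tau\nu\in\Gamma$. For $\mu\in\Lambda$,
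$$\sigma_\mu(x)-\langle\mu,a\rangle-\tfrac12|\mu|^2\le\langle\mu,\lambda+\tau\nu\rangle-\tfrac12|\mu|^2\le\tfrac12|\lambda|^2+\tau\langle\lambda,\nu\rangle,$$
with equality at $\mu=\lambda$. So the maximum defining $G_a(x)$ is attained at $\lambda$, and
$$G_a(u)-G_a(x)\ge\sigma_\lambda(u)-\sigma_\lambda(x)\quad\text{for every }u.$$

The function $b\mapsto G_b(u)+G_b(u')-2G_b(x)$ has a $4$-Lipschitz gradient, and $a$ is a convex combination of the vertices of its cell. The value of this function at one of these vertices is therefore at least its value at $a$ minus $2\eta^2$. This proves (3), and $u'=u$ gives (4). □

For the converse we use [2, Theorem 1.5]: *if $A$ and $B$ are compact metric spaces and the Hausdorff dimension of $A$ exceeds the upper box dimension of $B$, then $B$ is a Lipschitz image of a compact subset of $A$.*

**Proposition 3** *In the standard setting with $m\ge2$, let $\mathcal F$ be a nonempty family of bounded convex functions on $\Omega$. Suppose that it is compact in the supremum norm and has upper box dimension less than $(m-1)/2$. Then there is a convex map $F$ satisfying (A) such that each $f\in\mathcal F$ differs from some $\sigma_\lambda$ by a constant, and*
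$$H(x,u)=\max_{f\in\mathcal F}[f(u)-f(x)],\qquad p(x,v)=\max_{f\in\mathcal F}f'(x;v).$$

*Proof* Apply the quoted theorem to $A=\{\lambda\in\Lambda:\min_i\lambda_i\ge1/(2m)\}$ and to $\mathcal F$ with the metric $\|f-g\|_\infty^{1/2}$. Add the vertices of $\Lambda$ to the resulting subset of $A$, and assign to them any member of $\mathcal F$. We obtain a set $Z\subset\Lambda$ and a surjection $\lambda\mapsto f_\lambda$ from $Z$ onto $\mathcal F$. The assertion is invariant under multiplication of $\mathcal F$ and $F$ by a positive number, so we may assume
$$\|f_\lambda\|_\infty\le1,\qquad\|f_\lambda-f_\mu\|_\infty\le|\lambda-\mu|^2.$$
Define
$$E(x)=\{y:\langle\lambda,y\rangle\ge f_\lambda(x)-|\lambda|^2\ \ \forall\lambda\in Z\},\qquad F(x)=\{y\in E(x):\max_iy_i\le6m\}.$$
The graph of $F$ is convex, and the constraints at the vertices give $y_i\ge-2$ on $E(x)$. If $y\in E(x)$ has coordinates exceeding $6m$, lower them to $6m$. The new point $y'$ satisfies the vertex constraints, and $\langle\lambda,y'\rangle\ge3-2=1$ for $\lambda\in A$. Hence $E(x)=F(x)+K$.

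Write $\mathbf 1=(1,\dots,1)$. For $\mu\in Z$, the point $y_\mu=(f_\mu(x)+|\mu|^2)\mathbf 1-2\mu$ satisfies
$$\langle\lambda,y_\mu\rangle=f_\mu(x)+|\lambda-\mu|^2-|\lambda|^2\ge f_\lambda(x)-|\lambda|^2\qquad(\lambda\in Z),$$
with equality at $\lambda=\mu$. Thus (A) holds and $\sigma_\mu=f_\mu-|\mu|^2$.

In particular, $H(x,u)\ge c:=\max_f[f(u)-f(x)]$. The reverse inequality follows from $E(x)+c\mathbf 1\subset E(u)$. The formula for $p$ follows as in Proposition 1. □

## 4 Points of differentiability of a convex set-valued map

**Definition 1** We say that $F$ is *differentiable* at $x$ if $D^*F(x,y)(\lambda)$ has at most one element for all $y\in F(x)$ and $\lambda\in K^*$. Equivalently, every $\sigma_\lambda$ is differentiable at $x$. The set of all other points is denoted by $\Sigma(F)$.

**Remark 1** Let $d_K(A,B)=\max\{h(A,B),h(B,A)\}$ be the Hausdorff-type distance of [7]. The computation in Proposition 1(i) and Dini's theorem show that $F$ is differentiable at $x$ exactly when
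$$d_K\big(\tfrac12F(x+v)+\tfrac12F(x-v),\,F(x)\big)=o(|v|).$$

**Theorem 1**

*(i) Assume (A) and $\dim Y=m\le3$. Then $\Sigma(F)$ has Lebesgue measure zero, and its Hausdorff dimension is at most $n-1+(m-1)/2$.*

*(ii) In the standard setting with $m=2$ or $m=3$, this dimension is attained by a convex map satisfying (A). If $m\ge4$, there is such a map with $\Sigma(F)=\Omega$.*

The case $m=3$ needs a lemma. It relies on a theorem of Landis, proved in full in [12]: *a difference of two convex functions on $\mathbb R^2$ maps the set where its derivative exists and vanishes onto a null set.*

**Lemma 1** *If $g_1,g_2:\mathbb R^2\to\mathbb R$ are convex, then the set*
$$\{g_1(z)-g_2(z):\partial g_1(z)\cap\partial g_2(z)\ne\emptyset\}$$
*is Lebesgue null.*

*Proof* The theorem just quoted handles the points where both functions are differentiable. The other points lie on countably many Lipschitz curves [15]. Let $\gamma$ be one of them.

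For almost every $t$, the maps $\gamma$, $g_1\circ\gamma$ and $g_2\circ\gamma$ are differentiable at $t$. If $s\in\partial g_i(\gamma(t))$, then $g_i\circ\gamma-\langle s,\gamma\rangle$ has a minimum at $t$, so $(g_i\circ\gamma)'(t)=\langle s,\gamma'(t)\rangle$. The locally Lipschitz function $(g_1-g_2)\circ\gamma$ therefore has zero derivative at almost every $t$ for which the subdifferentials meet. It maps these $t$ onto a null set. □

*Proof of Theorem 1* (i) A convex function is differentiable wherever all its partial derivatives exist. Hence $\Sigma(F)$ is a countable union of the sets
$$\Sigma_{i,\delta}=\{x:\sigma_\lambda'(x;e_i)+\sigma_\lambda'(x;-e_i)\ge\delta\text{ for some }\lambda\in\Lambda\},\qquad\delta>0.$$
These are closed in $\Omega$, because the directional derivatives are upper semicontinuous in $(\lambda,x)$.

Fix $i$, $\delta$ and $Q$. For small $t>0$, apply Proposition 2 with $\eta$ chosen so that the error in (3) is $\delta t/2$. Put
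$$D_k(x)=f_k(x+te_i)+f_k(x-te_i)-2f_k(x)\ge0.$$
At each $x\in\Sigma_{i,\delta}\cap Q$, some $D_k$ is at least $\delta t/2$. This $D_k$ is then at least $\delta t/4$ on the ball of radius $\delta t/(16L)$ about $x$.

Integration along lines parallel to $e_i$ shows that the integral of $D_k$ over a fixed ball slightly larger than $Q$ is at most $Ct^2$. By Chebyshev's inequality, the $\delta t/(16L)$-neighborhood of $\Sigma_{i,\delta}\cap Q$ has measure at most $CNt\le Ct^{1-(m-1)/2}$. This gives the dimension bound, and it proves (i) for $m\le2$.

Let $m=3$. By Fubini's theorem, it suffices to show that $\Sigma_{i,\delta}$ meets each line parallel to $e_i$ in a null set. We may thus assume that $\Omega$ is a bounded interval. Fix $k_0\in\operatorname{int}K$ and write $Y=Y_0\oplus\mathbb Rk_0$, with $\dim Y_0=2$. For rational $c$, define
$$g_c(z)=\inf\{t-cx:\ x\in\Omega,\ t\in\mathbb R,\ z+tk_0\in F(x)+K\}\qquad(z\in Y_0).$$
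By (A), $g_c$ is finite and convex.

Suppose that $\sigma_\lambda$ is not differentiable at $x_0$, and rescale $\lambda$ so that $\langle\lambda,k_0\rangle=1$. Let $z_0+t_0k_0$ minimize $\lambda$ on $F(x_0)$. If $c\in\partial\sigma_\lambda(x_0)$ and $z+tk_0\in F(x)+K$, then
$$\langle\lambda,z\rangle+t\ge\sigma_\lambda(x)\ge\langle\lambda,z_0\rangle+t_0+c(x-x_0).$$
It follows that $g_c(z_0)=t_0-cx_0$ and $-\lambda|_{Y_0}\in\partial g_c(z_0)$.

The interval $\partial\sigma_\lambda(x_0)$ contains two rationals $c<c'$. For these, $g_c$ and $g_{c'}$ have a common subgradient at $z_0$, and
$$(c'-c)x_0=g_c(z_0)-g_{c'}(z_0).$$
By Lemma 1, each of the countably many pairs $(c,c')$ accounts for a null set of points $x_0$.

(ii) For compact $T\subset[0,1]$, the family $\{x\mapsto|x_1-c|:c\in T\}$ is isometric to $T$. If $T$ has upper box dimension less than $(m-1)/2$, Proposition 3 gives a map $F_T$ that is not differentiable at any $x\in\Omega$ with $x_1\in T$. For $m\ge4$, take $T=[0,1]$.

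For $m=2,3$, take self-similar Cantor sets $T_j$ whose dimensions increase to $(m-1)/2$. Form the Minkowski sum $F=\sum_ja_jF_{T_j}$, where $a_j>0$ and $a_jF_{T_j}(\Omega)\subset[-2^{-j},2^{-j}]^m$. This map is convex and satisfies (A). Its scalarizations are the sums of those of the summands, so $\Sigma(F)$ contains every $\Sigma(F_{T_j})$. □

## 5 Regularity of the slope

If $\dim Y=1$, the slope is locally of bounded variation and almost everywhere differentiable, by the scalar theory. The same holds if $n=1$, since the functions $p(\cdot,\pm1)$ are then monotone by (1). These are the only dimensions in which such a statement holds for all maps.

**Theorem 2**

*(i) Assume (A), with $Y$ arbitrary, and let $0<\alpha<1/(n+1)$. For almost every $x\in\Omega$,*
$$\big||\nabla F|(y)-|\nabla F|(x)\big|=O(|y-x|^\alpha)\quad\text{as }y\to x.$$

*(ii) Consider the standard setting with $n\ge2$. Suppose that $m=2$ and $2/3<\beta<1$, or that $m\ge3$ and $1/2<\beta<1$. Then there is a convex map satisfying (A) such that*
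$$\limsup_{t\downarrow0}\ t^{-\beta}\big||\nabla F|(x+te_2)-|\nabla F|(x)\big|=\infty\quad\text{for every }x\in\Omega.$$
*Its slope is nowhere differentiable and is not of bounded variation on any nonempty open set.*

We first prepare two lemmas, which will serve in Section 6 as well.

Let $N$ be a positive multiple of $10$, let $0<\kappa\le1$, and put
$$\varepsilon=\kappa/N,\qquad\ell=\kappa/N^2,\qquad\text{so that }\varepsilon^2=\kappa\ell.$$
Let $w$ be the $1$-periodic function equal to $t(1-t)$ on $[0,1]$. Denote by $\Phi(N,\kappa)$ the family of functions
$$\phi_{ij}(a,b)=\max\Big\{\varepsilon^2\cos\Big(\frac a\varepsilon+\frac{i\pi}6\Big),\ \kappa^2w\Big(\frac{b-10j\ell}\kappa\Big)\Big\},\qquad1\le i\le12,\quad1\le j\le\frac{N^2}{10}.$$
Call $(a,b)$ *near* if $d(b,10\ell\mathbb Z)<\ell/2$, and *far* if $d(b,10\ell\mathbb Z)>2\ell$. Set
$$\psi(x,v)=\max_{i,j}\phi_{ij}'(x;v).$$

**Lemma 2** *Each $\phi\in\Phi(N,\kappa)$ satisfies $0\le\phi\le\kappa^2$, and $\phi+|\cdot|^2$ is convex. Moreover:*

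*(i)* $|\phi'(x;v)|\le\varepsilon|v_1|+\kappa|v_2|$ *everywhere;*

*(ii)* $\psi(x,v)\ge\varepsilon|v_1|/2$ *at near points, and* $|\psi(x,v)|\le\kappa|v_2|$ *at far points;*

*(iii)* $\mathcal N(\Phi(N,\kappa),r)\le C\min\{N^2,\,1+\kappa^2/r\}$, *with an absolute constant $C$.*

*Proof* Both terms in the maximum become convex when $a^2+b^2$ is added, since $w''\ge-2$ as a distribution. The first term is $\varepsilon$-Lipschitz in $a$, and the second is $\kappa$-Lipschitz in $b$. This gives (i). It also gives (iii), because the shifts $10j\ell$ lie in an interval of length $\kappa$.

For (ii), use $\frac12d(t,\mathbb Z)\le w(t)\le d(t,\mathbb Z)$. At a far point, the second term exceeds $\varepsilon^2$ for every $j$, so $\phi_{ij}$ coincides with it locally. At a near point, the second term is less than $\varepsilon^2/2$ for some $j$. Choose $i$ so that, modulo $2\pi$, the argument of the cosine lies in $[-\pi/3,-\pi/6]$ if $v_1\ge0$, and in $[\pi/6,\pi/3]$ otherwise. Then $\phi_{ij}$ coincides locally with its first term, and $\phi_{ij}'(x;v)\ge\varepsilon|v_1|/2$. □

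To combine different scales, fix $\tau\in(0,1)$ and multiples $N_k$ of $10$ such that
$$N_{k+1}\ge\exp(N_k^{10}),\qquad c_k:=N_k^{-\tau},\qquad\sum_kc_k\le1.$$
For any fixed $C$ and $s$, all large $k$ satisfy
$$\prod_{l<k}(CN_l^3)\le\log N_k,\qquad\sum_{l>k}c_l\le2c_{k+1}\le N_k^{-s}.\tag{5}$$

**Lemma 3** *Let $\alpha>0$. Suppose that each $\mathcal G_k$ is a nonempty family of at most $CN_k^3$ functions on $(0,1)^2$, with $C$ independent of $k$. Suppose that its members $g$ are bounded by $C$, are $C$-Lipschitz, and have $g+|\cdot|^2$ convex. Suppose also that $\mathcal N(\mathcal G_k,r)\le Cr^{-\alpha}$ for $0<r\le1$. Then*
$$\mathcal F=\Big\{|\cdot|^2+\sum_kc_kg_k:\ g_k\in\mathcal G_k\Big\}$$
*is a compact family of convex functions of upper box dimension less than $\alpha$, and*
$$\max_{f\in\mathcal F}f'(x;v)=2\langle x,v\rangle+\sum_kc_k\max_{g\in\mathcal G_k}g'(x;v).$$

*Proof* Convexity follows from $\sum c_k\le1$. The family is a continuous image of a product of finite sets, so it is compact. The uniform Lipschitz bound justifies termwise differentiation.

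Given a small $r$, choose $k$ with $c_{k+1}\le r<c_k$. By (5), the terms after the $k$th have total norm $O(r)$. The terms before it can be chosen in at most $\log N_k\le\tau^{-1}\log(1/r)$ ways. Finally, a weighted geometric mean gives
$$\mathcal N(c_k\mathcal G_k,r)\le C\min\{N_k^3,\,N_k^{-\tau\alpha}r^{-\alpha}\}\le Cr^{-3\alpha/(3+\tau\alpha)}.$$
The upper box dimension is therefore at most $3\alpha/(3+\tau\alpha)<\alpha$. □

*Proof of Theorem 2* (i) For $|v|=1$, put
$$D_t(x,v)=\frac{H(x,x+tv)-H(x-tv,x)}t.$$
By (1), $0\le D_t\le2L$. This function is $2L$-Lipschitz in $v$, and $\int_QD_t(x,v)\,dx\le Ct$ by (2).

Let $D_t^*(x)=\max_{|v|=1}D_t(x,v)$. On a spherical cap of radius $D_t^*/(4L)$ we have $D_t\ge D_t^*/2$. Hence $(D_t^*)^n\le C\int_{|v|=1}D_t$, and so $\|D_t^*\|_{L^n(Q)}\le Ct^{1/n}$.

Now apply (1) at $x$ and at $y$, and use that $H$ is $L$-Lipschitz in each argument. For $|y-x|\le r$ and $|v|=1$ we get
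$$|p(y,v)-p(x,v)|\le D_t^*(x)+2Lr/t.$$
By Proposition 1(ii), the same bound holds for the difference of the slopes. With $t=r^{n/(n+1)}$, the right side is a function $R_r(x)$ of $L^n(Q)$-norm $O(r^{1/(n+1)})$. Thus $\sum_j2^{j\alpha}R_{2^{-j}}$, summed over large $j$, is finite almost everywhere. This proves (i).

(ii) We treat $n=2$; for larger $n$, the functions are taken independent of the additional variables.

If $m=2$, put $\kappa_k=1/N_k$ and $\gamma=2/3$. If $m\ge3$, put $\kappa_k=1$ and $\gamma=1/2$. In both cases $\varepsilon_k=\ell_k^\gamma$. Choose $\tau<\beta-\gamma$ and let $\mathcal G_k=\Phi(N_k,\kappa_k)$. By Lemma 2(iii), Lemma 3 applies with $\alpha=1/2$ in the first case and $\alpha=1$ in the second.

Apply Proposition 3 to the family $\{f+10x_1\pm10x_2:f\in\mathcal F\}$, which has the same upper box dimension as $\mathcal F$. The resulting map has
$$p(x,v)=2\langle x,v\rangle+10v_1+10|v_2|+\sum_kc_k\psi_k(x,v).$$
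Each $\psi_k$ is $1$-Lipschitz in $v_2$, so $p(x,v)\ge p(x,(v_1,0))$. Also $p(x,e_1)>0>p(x,-e_1)$. Hence
$$|\nabla F|(x)=-p(x,-e_1)=10+2x_1-\sum_kc_k\psi_k(x,-e_1).$$

Fix $x_1$, and regard $u_k=\psi_k(\cdot,-e_1)$ as a function of $x_2$. By Lemma 2, $|u_k|\le\varepsilon_k$. Moreover, $u_k\ge\varepsilon_k/2$ at near points and $u_k=0$ at far points.

For each member of $\mathcal G_k$, the two terms of the maximum coincide at $O(1/\kappa_k)$ values of $x_2$. Away from all these values, $u_k$ is locally constant. By (5), for large $k$ the function $\sum_{l<k}c_lu_l$ is therefore locally constant outside a set of at most $\log N_k$ points.

Every interval of length $r_k=20\ell_k(1+\log N_k)$ in $(0,1)$ thus contains an open interval of length $20\ell_k$ on which this sum is constant. That interval contains a subinterval of near points and a subinterval of far points. The values of the slope on these two subintervals differ by at least
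$$\tfrac12c_k\varepsilon_k-2\sum_{l>k}c_l\ \ge\ \tfrac14c_k\varepsilon_k\ \ge\ \tfrac14\ell_k^{\gamma+\tau}.$$
Since $\ell_k^{\gamma+\tau}/r_k^\beta\to\infty$, the limit superior in (ii) is infinite at every point. The same estimate shows that the essential variation of the slope is infinite on every segment parallel to $e_2$. This gives the last assertion. □

## 6 Sharp regularity of the subdifferential

We measure the variation of $\operatorname{co}\partial F$ through its support function:
$$\omega_Q(r)=\sup_{|z|\le r}\int_Q\int_{\mathbb B}|p(x+z,v)-p(x,v)|\,dv\,dx.$$
For a convex function, the bound $\omega_Q(r)=O(r)$ expresses the fact that its Hessian is a measure.

**Theorem 3** *Put $\gamma=3/4$ if $\dim Y=2$, and $\gamma=2/3$ if $3\le\dim Y\le\infty$.*

*(i) Under (A), $\omega_Q(r)=O(r^\gamma)$ as $r\to0$, for every closed ball $Q\subset\Omega$.*

*(ii) In the standard setting with $n,m\ge2$, for every $\beta>\gamma$ there is a convex map satisfying (A) such that $\limsup_{r\to0}r^{-\beta}\omega_Q(r)=\infty$ for every closed ball $Q\subset\Omega$.*

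The exponent $3/4$ comes from the next lemma, in which the obvious bound would have $N$ in place of $N^{1/3}$.

**Lemma 4** *Let $f_1,\dots,f_N$ be convex and $L$-Lipschitz on $\Omega$, and let $q(x,v)=\max_kf_k'(x;v)$. For small $|z|$,*
$$\int_Q\int_{\mathbb B}|q(x+z,v)-q(x,v)|\,dv\,dx\le CLN^{1/3}|z|.$$
*The constant $C$ and the admissible range of $z$ depend only on $Q$ and $\Omega$.*

*Proof* By mollification and dominated convergence, we may assume that the $f_k$ are smooth near a ball $Q'\subset\Omega$ slightly larger than $Q$. Put $A_k=D^2f_k\ge0$. For almost every $(x,v)$ we have $\nabla_xq=A_k(x)v$, where $k$ is any maximizing index.

Let $A\ge0$ have eigenvalues $a_i$, and write $v$ in an orthonormal eigenbasis. For every $\theta>0$,
$$|Av|\le\sum_ia_i|v_i|\le\theta^{-1}\langle Av,v\rangle+\theta\sum_ia_i\mathbf 1_{\{|v_i|\le\theta\}}.$$
Each slab $\{v\in\mathbb B:|v_i|\le\theta\}$ has measure $O(\theta)$. Consequently, for almost every $x$,
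$$\int_{\mathbb B}|\nabla_xq|\,dv\le\theta^{-1}\int_{\mathbb B}\langle v,\nabla_xq\rangle\,dv+C\theta^2\sum_k\operatorname{tr}A_k.$$
Integrate over $Q'$ and apply the divergence theorem to both terms on the right. As $|q|\le L$ and $|\nabla f_k|\le L$, we obtain
$$\int_{Q'}\int_{\mathbb B}|\nabla_xq|\,dv\,dx\le CL(\theta^{-1}+N\theta^2).$$
The choice $\theta=N^{-1/3}$ finishes the proof. □

*Proof of Theorem 3* (i) Let $\dim Y=2$. Take the $N\le C/\eta$ functions of Proposition 2, and define $q$ as in Lemma 4. Apply (2) both to $F$ and to this finite family, on a ball $Q'$ slightly larger than $Q$. Together with (4), this gives
$$\int_{Q'}\int_{\mathbb B}|p-q|\,dv\,dx\le C(t+\eta^2/t).$$
With $t=\eta$, Lemma 4 yields
$$\omega_Q(r)\le C(\eta+\eta^{-1/3}r).$$
Now choose $\eta=r^{3/4}$.

For arbitrary $Y$ we use the commutator argument for kinetic equations [4, 9], and include the details because our data are measures. By (1), $\langle v,\nabla_xp\rangle$ is a nonnegative distribution. By convexity in $v$, so is $D_v^2p$, in the sense of matrices. Both are therefore locally finite measures.

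Let $q=\chi p$, where $\chi\in C_c^\infty(\Omega\times\mathbb R^n)$ equals $1$ near $Q\times\mathbb B$. Consider the isometries of $L^1(\mathbb R^{2n})$ given by
$$T_tq=q(x+tv,v),\qquad V_\xi q=q(x,v+\xi),\qquad S_zq=q(x+z,v).$$
Since $\langle v,\nabla_xq\rangle$ and $D_v^2q$ are finite measures,
$$\|(T_t-1)q\|_1\le C|t|,\qquad\|(V_\xi-1)^2q\|_1\le C|\xi|^2.$$

For $z=t\xi$ with $t>0$, the operator $W=T_{-t}V_\xi T_t$ equals $S_zV_\xi$. It commutes with $V_\xi$, and $\|(W-1)^2q\|_1\le C(t+|\xi|^2)$. In the expansion of
$$V_\xi^3(S_z-1)^3=\big((W-1)-(V_\xi-1)\big)^3,$$
each term contains $(W-1)^2$ or $(V_\xi-1)^2$. Taking $t=|z|^{2/3}$ gives
$$\|(S_z-1)^3q\|_1\le C|z|^{2/3}\quad\text{for all }z.$$

The polynomial $(s^2-1)^k-2^k(s-1)^k$ is divisible by $(s-1)^{k+1}$. Hence
$$\|(S_z-1)^kq\|_1\le2^{-k}\|(S_{2z}-1)^kq\|_1+C\|(S_z-1)^{k+1}q\|_1.$$
Iterate this, first for $k=2$ and then for $k=1$. The resulting geometric series converge because $2/3<k$, and we obtain $\|(S_z-1)q\|_1\le C|z|^{2/3}$.

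(ii) By Fubini's theorem and homogeneity in $v$, it is enough to treat $n=2$. Put $\kappa=N^{-2}$ if $m=2$, and $\kappa=N^{-1}$ if $m\ge3$. In both cases $\varepsilon=\ell^\gamma$.

Set $\rho=2\kappa N$. Let $\mathcal G(N)$ consist of the functions
$$x\mapsto\rho\langle e,x\rangle+\phi(\langle e,x\rangle,\langle e^\perp,x\rangle),\qquad\phi\in\Phi(N,\kappa),$$
where $e$ runs through $N$ equally spaced unit vectors and $e^\perp$ is $e$ rotated by a right angle. This family has $O(N^3)$ members.

*Covering numbers.* For $r\ge2\kappa^2$, it suffices to cover the linear parts. For smaller $r$, we use Lemma 2(iii) in each direction $e$. Thus
$$\mathcal N(\mathcal G(N),r)\le\begin{cases}C\min\{N,\,1+\rho/r\},&r\ge2\kappa^2,\\ CN\min\{N^2,\,\kappa^2/r\},&r<2\kappa^2.\end{cases}$$
For $r\le1$, both bounds are $O(r^{-1/2})$ when $\kappa=N^{-2}$, as one sees by taking geometric means. They are $O(r^{-1})$ when $\kappa=N^{-1}$.

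*Oscillation at one scale.* Let $q_N(x,v)=\max_{g\in\mathcal G(N)}g'(x;v)$. Let $v$ be a unit vector making an angle at most $1/(8N)$ with one of the directions $e$. By Lemma 2(i), the members attached to $e$ have derivative at least $\rho-2\varepsilon$ along $v$.

Any other direction makes an angle $\theta\in[6/N,\pi]$ with $v$. Since $1-\cos\theta\ge\theta^2/5$, its members have derivative at most
$$\rho-\tfrac25\kappa N\theta^2+\kappa\theta+\varepsilon\le\rho-7\varepsilon.$$
So only the direction $e$ contributes to $q_N(x,v)$. By Lemma 2(ii), applied in the frame $(e,e^\perp)$, the difference $q_N(x,v)-\rho\langle e,v\rangle$ is at least $3\varepsilon/8$ at near points and at most $\varepsilon/8$ at far points.

Let $z=7\ell e_2$. If $|\langle e,e_1\rangle|\ge1/2$, translation by $z$ sends near points to far points. For large $N$, at least half of the directions have this property, and their sectors fill a fixed proportion of $\mathbb B$. For each direction, the near points fill at least $1/20$ of $Q$ once $N$ is large. Therefore
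$$\int_Q\int_{\mathbb B}|q_N(x+z,v)-q_N(x,v)|\,dv\,dx\ge c\,\varepsilon,\tag{6}$$
with $c>0$ independent of $N$.

*Summation.* Choose $\tau\in(0,1)$ with $\tau<\beta-\gamma$. Apply Lemma 3 with $\mathcal G_k=\mathcal G(N_k)$, and then Proposition 3. We obtain a convex map with
$$p(x,v)=2\langle x,v\rangle+\sum_kc_kq_{N_k}(x,v).$$
The part of this sum preceding the $k$th term comes from at most $\log N_k$ uniformly Lipschitz convex functions. Using Lemma 4 for that part, (6) for the $k$th term and a uniform bound for the tail, we get
$$\omega_Q(7\ell_k)\ge c\,c_k\varepsilon_k-C\ell_k\log N_k-C\sum_{l>k}c_l.$$
Since $c_k\varepsilon_k=N_k^{1-\tau}\ell_k$, the first term dominates for large $k$, by (5). Finally, $c_k\varepsilon_k\ge\ell_k^{\gamma+\tau}$ and $\gamma+\tau<\beta$, which proves (ii). □

**Remark 2** Theorem 3 averages over directions, whereas the slope selects a direction that depends on $x$. For the slope itself, Theorem 2 places the best almost everywhere Hölder exponent, when $n\ge2$, in $[1/(n+1),\,2/3]$ for $m=2$ and in $[1/(n+1),\,1/2]$ for $m\ge3$. Its exact value remains open.

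## References

1. Alexandrov AD (1939) Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it. Leningrad State Univ. Ann. Math. Ser. 6: 3–35
2. Balka R, Keleti T (2023) Lipschitz images and dimensions. arXiv:2308.02639
3. Borwein JM (1986) Generic differentiability of order-bounded convex operators. J. Austral. Math. Soc. Ser. B 28: 22–29
4. Bouchut F (2002) Hypoelliptic regularity in kinetic equations. J. Math. Pures Appl. 81: 1135–1159
5. De Giorgi E, Marino A, Tosques M (1980) Problemi di evoluzione in spazi metrici e curve di massima pendenza. Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. 68: 180–187
6. Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10: 227–236
7. Ha TXD (2018) A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization. Optimization 67: 1031–1050
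8. Ha TXD. A new concept of slope for set-valued maps and applications in set optimization studied with Kuroiwa's set approach. Statement numbers refer to the manuscript version
9. Hörmander L (1967) Hypoelliptic second order differential equations. Acta Math. 119: 147–171
10. Ioffe AD, Tikhomirov VM (1979) Theory of Extremal Problems. North-Holland, Amsterdam
11. Kuroiwa D (1998) The natural criteria in set-valued optimization. RIMS Kokyuroku 1031: 85–90
12. Pavlica D, Zajíček L (2006) Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. Indiana Univ. Math. J. 55: 1195–1207
13. Svaiter BF (2018) Hölder continuity of the steepest descent direction for multiobjective optimization. arXiv:1802.01402
14. Whitney H (1935) A function not constant on a connected set of critical points. Duke Math. J. 1: 514–517
15. Zajíček L (1979) On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslovak Math. J. 29: 340–348
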